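\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\toP}{\stackrel{P}{\to}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of Normality for\\[4pt] Forest Guided Smoothers}
\end{center}

\begin{center}
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip
\begin{abstract}
We give a short proof of the central limit theorem for the de-biased
forest guided smoother of Verdinelli and Wasserman.
The proof uses three elementary properties of the smoothing weights
and never computes an asymptotic variance.
It yields a necessary and sufficient condition for the normal limit.
It also shows that the original statement needs one more inequality
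on the bandwidths, without which the coverage can tend to zero.
We determine when this inequality is automatic and show that it is
sharp for constant or growing bandwidth grids.
\end{abstract}

\newpage
\section{Introduction}

A random forest gives predictions, but it does not readily give
confidence intervals.
\cite{vw}, henceforth VW, address this by turning the forest weights into a
bandwidth matrix, fitting local linear smoothers at several multiples
of that matrix, and extrapolating the fits to bandwidth zero.
Their Theorem 1 says that the resulting estimator, when studentized,
is asymptotically standard Normal.
In this paper we give a simpler proof and correct the statement.

The idea is that the variance need only be bounded.
The estimator is a weighted sum of the responses, and its weights add
up to one.
If only $N$ weights are nonzero, their squares add up to at least $1/N$,
whatever their signs.
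Each weight is of order at most $1/N$, so no observation can dominate,
and normality follows.

The theorem cannot be proved exactly as stated.
Its hypotheses restrict the forest only through the asymptotic behavior
of the bandwidth matrix, and in that generality it is false
(Proposition \ref{prop::counter}).
We prove a necessary and sufficient condition for its conclusion,
valid for all the parameter values that VW allow.
From this we obtain their theorem under one added inequality,
using their bias assumption in the same way that they do.
The inequality is automatic if the bandwidth matrix is normalized
exactly as printed in VW and the covariates have four moments
(Corollary \ref{cor::printed}).

\bigskip

{\bf Related Work.}
Combining bandwidths to cancel bias goes back to \cite{ss} for densities
and \cite{hardle} for regression.
The least squares version used here is that of \cite{ruppert};
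\cite{cheng} study a closely related estimator.
\cite{ccf} emphasize studentizing by the variance of the corrected
estimator, and \cite{cku} prove a central limit theorem for de-biased
Mondrian forests.
The only earlier argument that we know for the present theorem is the
outline in the appendix of VW.

Our tools are classical.
The limit of the local design matrix appears in \cite{rw}.
The three properties of the weights are familiar for a single local
polynomial fit; see Section 1.6 of \cite{tsybakov}.
Checking normality through the largest normalized weight is the method
of \cite{hs}, and our characteristic function bound comes from the
textbook proof of Lindeberg's theorem \citep[Section 27]{billingsley}.
We prove all of these facts in the form needed.
Our contribution is to use them in place of the covariance calculation,
and to find where the theorem holds.

\bigskip

{\bf Paper Outline.}
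Section \ref{section::fgs} sets up the estimator.
Section \ref{section::confidence} states the results and compares our
argument with the original one.
Section \ref{section::examples} gives counterexamples, and
Section \ref{section::discussion} says what remains open.
The Appendix contains the proof of the main theorem, followed by the
proofs of the two propositions.

\section{The De-biased Smoother}
\label{section::fgs}

There are two independent samples $D_1$ and $D_2$, each consisting of $n$
independent copies of $(X,Y)\in\mathbb{R}^d\times\mathbb{R}$.
Write $f$ for the density of $X$, and $\mu$ and $\sigma^2$ for the
conditional mean and variance of $Y$.
The dimension $d$ and the target point $x$ are fixed.

A forest grown on $D_1$ assigns weights $w_i(x)\ge 0$, with sum one,
to the points of $D_1$. The bandwidth matrix is
\begin{equation}\label{eq::H}
H_n=\Bigl(\lambda_n\sum_{i\in D_1}w_i(x)(X_i-x)(X_i-x)^T\Bigr)^{1/2}.
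\end{equation}
VW print $\lambda_n=1/n$.
Their stated aim of matching the scale of the forest weights
corresponds to $\lambda_n=1$.
Our theorem covers both choices.
As in VW, we condition on $D_1$, so that $H_n$ is deterministic.
From here on, $(X_i,Y_i)$ denotes a point of $D_2$.

Let $\hat\mu_h(x)=\sum_i\ell_i(h)Y_i$ be the intercept of the linear
regression of $Y_i$ on $X_i-x$ with weights $K((hH_n)^{-1}(X_i-x))$.
Its bias given the covariates is
$$
B(h)=\sum_i\ell_i(h)\mu(X_i)-\mu(x).
$$
Fix integers $b>t\ge2$ and constants $0<\alpha_1<\cdots<\alpha_b$,
and put $h_j=\alpha_jn^{-\gamma}$.
The de-biased estimator $\mu^\dagger(x)$ is the intercept in the least
squares regression of $\hat\mu_{h_j}(x)$ on $h_j^2,\ldots,h_j^t$.

Rescaling a regressor does not change the intercept, so we may regress
on $\alpha_j^2,\ldots,\alpha_j^t$ instead.
Let $A$ be the matrix with rows $(1,\alpha_j^2,\ldots,\alpha_j^t)$.
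It has full column rank, since a nonzero polynomial of degree at most $t$
cannot have $b$ roots.
With $e_1=(1,0,\ldots,0)^T$ and $v^T=e_1^T(A^TA)^{-1}A^T$, we get
$\mu^\dagger(x)=\sum_jv_j\hat\mu_{h_j}(x)$.
The vector $v$ does not depend on $n$, and the identity $v^TA=e_1^T$ reads
\begin{equation}\label{eq::v}
\sum_jv_j=1,\qquad \sum_jv_j\alpha_j^k=0\quad(2\le k\le t).
\end{equation}
Thus $\mu^\dagger(x)=\sum_i\tilde\ell_iY_i$ with
$\tilde\ell_i=\sum_jv_j\ell_i(h_j)$, and its conditional bias is
$B^\dagger=\sum_jv_jB(h_j)$.
Given an estimator $\hat\sigma^2$ of $\sigma^2$, define
$$
s^2=\sum_i\tilde\ell_i^{\,2}\,\hat\sigma^2(X_i),\qquad
T_n=\frac{\mu^\dagger(x)-\mu(x)}{s},\qquad
C_n=\mu^\dagger(x)\pm z_{\alpha/2}\,s .
$$

\section{Confidence Intervals}
\label{section::confidence}

\subsection{Assumptions and Main Result}

We keep the numbering of VW and include the usual normalization
of a second order kernel.

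\smallskip

(A1) $K$ is bounded with compact support, $\int K=1$, $\int uK(u)du=0$,
and $\int uu^TK(u)du=\mu_2I$ with $\mu_2\neq0$.

\smallskip

(A2) $f$ is $C^1$, $\mu$ is $C^2$, and $\sigma^2$ is continuous at $x$.
Both $f(x)$ and $\sigma^2(x)$ are positive.

\smallskip

(A3) The matrices $H_n$ are symmetric, positive definite, and tend to zero.

\smallskip

(A4) $H_n/\phi_n$ converges to a positive definite matrix, where
$\phi_n\asymp n^{-a}$ and $0<a<1$.

\smallskip

(A5) $\mu$ is $C^t$, and there are constants $c_2,\ldots,c_t$ such that,
for $h=h_1,\ldots,h_b$,
$$
B(h)=\sum_{k=2}^tc_kh^kn^{-ak}+o_P(n^{-at}).
$$

VW state (A5) for any $h>0$, and their proof applies it at the $h_j$.
We have written it in the form in which it is used.
Section \ref{section::examples} shows that assuming it only for fixed $h$
would not be enough.

The orders of the window width and of the number of points in the window are
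$$
\delta=n^{-(a+\gamma)},\qquad m=n\delta^d=n^{1-d(a+\gamma)} .
$$

\begin{theorem}\label{thm::clt}
Suppose that (A1)--(A4) hold, that $Y$ is bounded, and that
$$
{\rm (i)}\ \ \sup_y|\hat\sigma^2(y)-\sigma^2(y)|\toP0,
\qquad
{\rm (ii)}\ \ -a<\gamma<\frac{1-ad}{d}.
$$
Then $T_n\rightsquigarrow N(0,1)$ if and only if $\sqrt m\,B^\dagger\toP0$.
In particular, if (A5) holds and
$$
{\rm (iii)}\ \ 2at+d(a+\gamma)\ge1,
$$
then $T_n\rightsquigarrow N(0,1)$ and $\P(\mu(x)\in C_n)\to1-\alpha$.
\end{theorem}

The statement in VW omits (iii).
It has two other conditions, which we do not need:
$b>t+1$, and $a<1/(d-2t)$ when $t<d/2$.
With the printed normalization we recover their whole range of parameters.

\begin{corollary}\label{cor::printed}
If $\lambda_n=1/n$ in (\ref{eq::H}) and $\E\|X\|^4<\infty$,
then (iii) follows from (A4) and (ii), and can be omitted.
\end{corollary}

Indeed, by the strong law of large numbers, almost surely
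$$
{\rm tr}(H_n^2)\le\frac1n\max_{i\in D_1}\|X_i-x\|^2
\le\frac1n\Bigl(\sum_{i\in D_1}\|X_i-x\|^4\Bigr)^{1/2}=O(n^{-1/2}).
$$
So $a\ge1/4$, and $2at\ge1$.

The criterion in Theorem \ref{thm::clt} also lets us replace (A5)
by smoothness alone.

\begin{proposition}\label{prop::smooth}
In Theorem \ref{thm::clt}, conditions (A5) and (iii) may be replaced by
the following: near $x$, $\mu$ is $C^t$ and $f$ is $C^{t-2}$, and
$(2t+d)(a+\gamma)\ge1$.
\end{proposition}

For $t\le3$, the condition on $f$ is already part of (A2).

\subsection{Discussion of the Original Argument}

The outline in VW begins with the limit of the $b\times b$ covariance matrix
of the fits, for which it refers to the method of \cite{rw}.
It asserts that this limit is positive definite, which rules out
cancellation among the signed coefficients $v_j$.
It then uses a third moment estimate and Lyapunov's theorem.
We need no covariance limit, no proof of its positive definiteness, and
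no separate third moment estimate.
Inequality (\ref{eq::key}) below rules out cancellation in one line.

The missing condition can be traced to one display in that outline,
where the order of the variance is given as $m$ rather than $1/m$.
Comparing the bias with this quantity leads to the upper bound
$\gamma<(1-ad+2at)/d$, which (ii) implies.
The correct comparison leads to the lower bound $\gamma\ge(1-ad-2at)/d$,
which is (iii).

\section{Examples}
\label{section::examples}

We now show that a condition like (iii) is unavoidable.
Take $x=0$ and a nonnegative, spherically symmetric kernel satisfying (A1).
Let $f$ be a compactly supported $C^1$ density with $f(0)>0$.
Let
\begin{equation}\label{eq::model}
Y=\|X\|^p+\epsilon,\qquad \hat\sigma^2\equiv1,\qquad n^aH_n\to I,
\end{equation}
where $\epsilon$ is a fair random sign independent of $X$, and $0<a<1/d$.
Such matrices arise from (\ref{eq::H}) with $\lambda_n=1$ when the leaf
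containing $0$ in each tree is $[-\sqrt3\,n^{-a},\sqrt3\,n^{-a}]^d$.
That leaf holds of order $n^{1-ad}$ points of $D_1$, so $n^aH_n\to I$
almost surely by Bernstein's inequality and the Borel--Cantelli lemma.

\begin{proposition}\label{prop::counter}
Let $0<a<1/d$ and $b>t+1$, let $\gamma$ satisfy (ii), and suppose that
\begin{equation}\label{eq::bad}
2t\max(a,a+\gamma)+d(a+\gamma)<1 .
\end{equation}
Then, for some $p>t$, model (\ref{eq::model}) satisfies all the hypotheses
of Theorem 1 of VW, with (A5) holding both on the grid and at every
fixed $h>0$, and yet $\P(\mu(0)\in C_n)\to0$.
\end{proposition}

For a concrete case take $d=1$, $t=2$, $a=1/10$, $\gamma=0$,
the grid $(1,2,3,4)$, and $\mu(y)=y^4$.
Here $\sum_jv_j\alpha_j^4=-1782/43\neq0$.
The proof of the proposition shows that the bias has exact order $n^{-2/5}$,
while the standard error has order $n^{-9/20}$.

\bigskip

{\bf Remark.}
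Keep the trees of this concrete case but use $\lambda_n=1/n$, so that $a=3/5$,
and take $\gamma=-1/2$.
The estimator is unchanged, so the coverage still tends to zero.
The expansion in (A5) holds at every fixed $h$, because
$B(h)=O_P(n^{-12/5})$, but it fails on the grid.
Hence (A5) must be imposed on the grid, even with the printed normalization.

\section{Discussion}
\label{section::discussion}

Suppose that $a<1/d$, so that the smoother at $h=1$ uses a growing number
of points.
If $\gamma\le0$ or $t\le3$, our results settle the original statement:
it is valid exactly when (\ref{eq::bad}) fails.
This includes the value $t=2$ used in the simulations of VW.
For a constant grid the requirement is $a\ge1/(2t+d)$.

One such case is left: $t\ge4$ and $\gamma>0$, with $f$ not $C^{t-2}$ and
with both (iii) and (\ref{eq::bad}) failing.
The criterion $\sqrt m\,B^\dagger\toP0$ is still necessary and sufficient
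there, but we have not reduced it to a condition on the exponents.

\section*{Appendix}

{\sc Proof of Theorem \ref{thm::clt}.}
Condition (ii) says that $\delta\to0$ and $m\to\infty$.

\medskip

{\em The weights.}
Fix $j$ and put $G=h_jH_n$. By (A4), $\|G\|\asymp\delta$ and
$n\det G\asymp m$.
Let $U_i=G^{-1}(X_i-x)$ and $r(u)=(1,u^T)^T$.
For a nonrandom function $g$, possibly depending on $n$, write
$\langle g\rangle=(n\det G)^{-1}\sum_iK(U_i)g(U_i)$.
Its variance is at most $(n\det G)^{-1}\int K^2(u)g^2(u)f(x+Gu)du$,
so Chebyshev's inequality gives
\begin{equation}\label{eq::lln}
\langle g\rangle=\int K(u)g(u)f(x+Gu)\,du+O_P(\|g\|_\infty m^{-1/2}),
\end{equation}
where the supremum norm is over the support of $K$.
Entry by entry, it follows that
$S=\langle rr^T\rangle\toP f(x)\,{\rm diag}(1,\mu_2I)$, which is invertible.
We work on the event that $S$ is invertible for every $j$.
This event depends only on the covariates, and its probability tends to one.

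Regressing on $U_i$ gives the same intercept as regressing on $X_i-x$, so
\begin{equation}\label{eq::ell}
\ell_i(h_j)=\frac{e_1^TS^{-1}r(U_i)\,K(U_i)}{n\det G}.
\end{equation}
These weights sum to $e_1^TS^{-1}Se_1=1$, they are uniformly $O_P(1/m)$,
and they vanish unless $\|X_i-x\|\le c\delta$, for a constant $c$.
Since the $v_j$ are fixed and sum to one, the $\tilde\ell_i$ have the same
three properties.

\medskip

{\em The scale.}
Let $L=\max_i|\tilde\ell_i|=O_P(1/m)$, and let $N$ count the $X_i$ within
$c\delta$ of $x$. Since $\E N=O(m)$, we have $N=O_P(m)$.
By Cauchy--Schwarz and $\sum_i\tilde\ell_i=1$,
\begin{equation}\label{eq::key}
\frac1N\le\sum_i\tilde\ell_i^{\,2}\le NL^2 .
\end{equation}
Put $\tau^2=\sum_i\tilde\ell_i^{\,2}\sigma^2(X_i)$.
By continuity of $\sigma^2$ at $x$ and (i), both $\tau^2$ and $s^2$ have the
form $(\sigma^2(x)+o_P(1))\sum_i\tilde\ell_i^{\,2}$.
Hence $s/\tau\toP1$, and (\ref{eq::key}) shows that $\sqrt m\,\tau$ and its
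reciprocal are both $O_P(1)$. In particular $L/\tau\toP0$.

\medskip

{\em The limit.}
Write $T_n=(\tau/s)(Z+\beta)$, where
$$
Z=\sum_i\xi_i,\qquad
\xi_i=\tilde\ell_i\,(Y_i-\mu(X_i))/\tau,\qquad
\beta=B^\dagger/\tau .
$$
Given the covariates, $\beta$ is fixed, and the $\xi_i$ are independent
and centered, with variances $q_i$ that sum to one.
If $|Y|\le M$, then $|\xi_i|\le\eta=2ML/\tau\toP0$.
Compare the characteristic functions of $\xi_i$ and of $N(0,q_i)$ with
$1-\theta^2q_i/2$. By Taylor's theorem they differ from each other by at most
$q_i(|\theta|^3\eta/6+\theta^4\eta^2/8)$.
Since $|\prod a_i-\prod b_i|\le\sum|a_i-b_i|$ for points of the unit disc,
$$
\bigl|\E[e^{\ii\theta Z}\mid X_1,\ldots,X_n]-e^{-\theta^2/2}\bigr|
\le|\theta|^3\eta/6+\theta^4\eta^2/8\toP0 .
$$
Multiplying by $e^{\ii\theta\beta}$ and using bounded convergence gives
$$
\E e^{\ii\theta(Z+\beta)}=e^{-\theta^2/2}\,\E e^{\ii\theta\beta}+o(1).
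$$
By the theorems of L\'evy and Slutsky, $T_n\rightsquigarrow N(0,1)$ if and
only if $\beta\toP0$, that is, if and only if $\sqrt m\,B^\dagger\toP0$.

\medskip

{\em The bias.}
By (\ref{eq::v}), the polynomial terms of (A5) cancel in
$B^\dagger=\sum_jv_jB(h_j)$, so $B^\dagger=o_P(n^{-at})$.
Condition (iii) says that $\sqrt m\,n^{-at}\le1$.
Thus $\sqrt m\,B^\dagger\toP0$, which gives the normal limit and the
coverage. \hfill$\Box$

\bigskip

{\sc Proof of Proposition \ref{prop::smooth}.}
Keep the notation above, and let
$R(y)=\mu(x+y)-\mu(x)-\nabla\mu(x)^Ty$.
By (\ref{eq::ell}), $\sum_i\ell_i(h_j)r(U_i)^T=e_1^T$.
Hence $B(h_j)=e_1^TS^{-1}V$, where $V=\langle r(u)R(Gu)\rangle$.
Since $R(Gu)=O(\delta^2)$ on the support of $K$, (\ref{eq::lln}) gives
$$
B(h_j)=e_1^T(\E S)^{-1}\E V+O_P(\delta^2m^{-1/2}).
$$
Now expand $f$ and $R$ by Taylor's theorem inside the integrals $\E S$ and $\E V$.
Up to $o(\delta^{t-2})$, the matrix $\E S$ is a polynomial in the entries
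of $G$ with invertible constant term.
By the Neumann series, so is $(\E S)^{-1}$.
Up to $o(\delta^t)$, the vector $\E V$ is a polynomial with no terms of degree
below two. Therefore
$$
B(h_j)=\sum_{k=2}^tP_k(G)+o(\delta^t)+o_P(m^{-1/2}),
$$
where $P_k$ is a homogeneous polynomial of degree $k$ that depends on
neither $n$ nor $j$.
As $P_k(G)=\alpha_j^kP_k(n^{-\gamma}H_n)$, these terms cancel in $B^\dagger$
by (\ref{eq::v}).
Finally $\sqrt m\,\delta^t\le1$ by hypothesis, so
$\sqrt m\,B^\dagger\toP0$. \hfill$\Box$

\bigskip

{\sc Proof of Proposition \ref{prop::counter}.}
The function $Q(p)=\sum_jv_j\alpha_j^p$ is analytic and $Q(0)=1$,
so its zeros are isolated.
By (\ref{eq::bad}) we can choose $p$ with $Q(p)\ne0$ and
\begin{equation}\label{eq::p}
t\max(a,a+\gamma)<p(a+\gamma)<\frac{1-d(a+\gamma)}{2}.
\end{equation}
Then $p>t$, so $\mu(y)=\|y\|^p$ is $C^t$.
Conditions (A1)--(A4) and (i) hold, and $Y$ is bounded.
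The side condition of VW for $t<d/2$ follows from $a<1/d$.

Since $G/\delta\to\alpha_jI$, equations (\ref{eq::lln}) and (\ref{eq::ell}) give
$$
B(h_j)=e_1^TS^{-1}\bigl\langle r(u)\|Gu\|^p\bigr\rangle
=\delta^p\bigl(\alpha_j^p\kappa+o_P(1)\bigr),
\qquad \kappa=\int K(u)\|u\|^pdu>0 .
$$
By the first inequality in (\ref{eq::p}), this is $o_P(n^{-at})$.
So (A5) holds on the grid with every $c_k=0$.
The same calculation with $\gamma=0$, which is allowed because $a<1/d$,
gives $B(h)=O_P(n^{-ap})=o_P(n^{-at})$ at each fixed $h$.

On the other hand, $B^\dagger=\delta^p(\kappa Q(p)+o_P(1))$, and
$\sqrt m\,\delta^p\to\infty$ by the second inequality in (\ref{eq::p}).
Hence $|\beta|\toP\infty$.
Since $Z$ has conditional mean zero and variance one, and $\tau/s\toP1$,
we get $|T_n|\toP\infty$. The coverage therefore tends to zero. \hfill$\Box$

\end{document}
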